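# Polynomially Many Agents Make Learning Nash Equilibria as Easy as Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-based reinforcement learning (RL) in the $N$-agent symmetric games that Mean-Field Games (MFGs) are meant to approximate. For general dynamics, known guarantees pass through the mean-field limit, and therefore need Lipschitz continuity and a population exponential in the horizon $H$. We remove both requirements. With $S$ states, $A$ actions and a realizable model class $\mathcal M$, *an $\varepsilon$-Nash Equilibrium of the finite game can be learned from $O(\log|\mathcal M|/\varepsilon^2)$ episodes as soon as $N\gtrsim SAH/\varepsilon$*. The dependence of the game on the population is arbitrary. The number of episodes has no factor of $S$, $A$, $H$ or $N$, and it is optimal. If agents see only their own state, the required population grows by a logarithmic factor. For large state spaces, $S$ is replaced by a new complexity measure, the re-identification dimension, which is $O(d^2\log N)$ for rank-$d$ dynamics. The population requirement is a real threshold: with two actions, a population smaller by a polylogarithmic factor can need superpolynomially many episodes. The upper bounds extend to games with any number of agent types.

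## 1 Introduction

Mean-Field Games (Lasry & Lions, 2007; Huang, Malhamé & Caines, 2006) are a standard tool for RL with many interchangeable agents. The object of interest is a game with a finite number $N$ of agents. The MFG replaces it by a limit in which no single agent affects the population. One then hopes that a Nash Equilibrium (NE) learned for the limit is an approximate NE of the finite game.

Huang, He & Krause (2024), hereafter HHK, showed that the limit is statistically tractable. Given a realizable class $\mathcal M$ of Lipschitz models, they learn a mean-field NE by solving $O(\log|\mathcal M|)$ single-agent problems, without contractivity or monotonicity.

The return to the finite game, however, is exponentially expensive. The approximation bound of HHK needs $N$ to grow like $(1+L_T)^{2H}$, where $L_T$ is the Lipschitz constant of the transitions. Yardim, Goldman & He (2024) proved that exponential growth is unavoidable on this route. They give a Lipschitz game with six states whose unique mean-field NE is exploitable by a constant unless $N=\Omega(2^H)$. Working directly in the finite game looks no easier. A deviating agent then faces a problem whose state includes the entire empirical distribution, and she may be able to steer that distribution. This leaves the following question.

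<p align="center"><b>Can equilibria of the finite game be learned efficiently with only polynomially many agents?</b></p>

We show that they can, and we locate the population size at which this becomes possible.

- In Sec. 3, we introduce the *re-identification dimension* $\dim_{\rm R}$. It counts the agents that can be traced through one anonymized transition. It is at most $S$ in every symmetric game, and $O(d^2\log N)$ for rank-$d$ dynamics.

- In Sec. 4, we give an algorithm that plays an $\varepsilon$-NE in all but $O(\log(|\mathcal M|/\delta)/\varepsilon^2)$ episodes, provided $N\gtrsim\dim_{\rm R}AH/\varepsilon$. It needs no continuity and no designated deviating agent. A second version works for any policy class, including policies that never see the population, provided $N\gtrsim SAH\log N/\varepsilon$.

- Also in Sec. 4, we prove two lower bounds. The number of episodes is optimal up to a constant. For two actions, the population size $SH/\varepsilon$ is necessary, up to polylogarithmic factors, for any polynomial sample complexity.

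- In Sec. 5, we treat several agent types and fully heterogeneous payoffs, with the same number of episodes.

The table compares the guarantees for an $\varepsilon$-NE of the finite tabular game. Here $L_r$ is the Lipschitz constant of the rewards.

| | Dependence on the population | Agents | Episodes |
|---|---|---|---|
| HHK | Lipschitz | $(1+L_T)^{2H}\cdot\mathrm{poly}$ | $\tilde O\big(H^7(1+L_rH)^2SA\log^3\lvert\mathcal M\rvert/\varepsilon^2\big)$ |
| Thm. 4.1(a), any policy class | arbitrary | $\tilde O(SAH/\varepsilon)$ | $O(\log\lvert\mathcal M\rvert/\varepsilon^2)$ |
| Thm. 4.1(b), population-aware policies | arbitrary | $O(SAH/\varepsilon)$ | $O(\log\lvert\mathcal M\rvert/\varepsilon^2)$ |

In every row, an episode is one run of the whole population. HHK record one agent's trajectory from each run, whereas we record all of them. As in their main result, the guarantee is statistical and not computational.

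### 1.1 Related Work

**Mean-Field RL.** HHK, building on Huang, Yardim & He (2024), is the closest work. Our estimator is a local version of their central model. Yardim & He (2024) learn from trajectories of the finite game, assuming monotone rewards and population-independent transitions. Makkar et al. (2026) learn mean-field equilibria offline, under Lipschitz and coverage assumptions. Population-aware policies are studied by Perrin et al. (2022). We know of no earlier guarantee that allows general population-dependent dynamics and is polynomial in both agents and episodes.

**Many-Player Markov Games.** Without a model class, learning an NE can take a number of samples exponential in the number of players (see Song, Mei & Bai, 2022). Foster et al. (2023) give conditions under which equilibrium learning reduces to single-agent problems. In our setting those problems have exponentially many states. Barnea, Levy & Mansour (2026) trade agents against rounds for cooperative agents that explore one MDP in parallel.

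**Pivotal Players.** The principle that few players can noticeably influence a coarse outcome is due to Fudenberg, Levine & Pesendorfer (1998) and Al-Najjar & Smorodinsky (2000). Sugaya & Wolitzky (2021) use it in mutual-information form, as we do. Related smoothing effects are known in one-shot anonymous games (Peretz, Schreiber & Schulte-Geers, 2020) and in shuffle privacy (Erlingsson et al., 2019; arXiv:2511.03213). Our main new step is to use influence as an exploration bonus.

**Statistical Tools.** We use the tempered posterior (Zhang, 2006), the metric median (Hsu & Sabato, 2016), and Hellinger-process inequalities in the style of Lenglart (1977) and Kabanov, Liptser & Shiryaev (1986). We prove the versions we need. The bonus in Thm. 4.8 resembles crowd-aversion rewards (Geist et al., 2022) and the coverage objective of Amortila, Foster & Krishnamurthy (2024).

## 2 Background

**Notations.** We write $[x]_+=\max\{x,0\}$. Logarithms are natural unless a base is shown. The Hellinger distance $\mathbb H$ is defined by $\mathbb H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$, and it is a metric. Bold letters denote tuples.

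**Symmetric Games.** There are $N$ agents, a horizon $H$, and finite sets $\mathcal S,\mathcal A$ of sizes $S,A$. Rewards lie in a finite subset of $[0,1/H]$. Initial states are i.i.d. from a known law. A *model* $M$ consists of kernels
$$K_{M,h}(\mathbf r,\mathbf s'\mid\mathbf s,\mathbf a),\qquad h\in[H],$$
which give the joint law of all rewards and next states. We require only *symmetry*: the kernel is unchanged when one permutation of the agents is applied to all four tuples.

Let $\mu_h$ and $\nu_h$ be the empirical distributions of states and of state-action pairs at step $h$. Let $n_h(s)$ and $n_h(s,a)$ be the corresponding counts. We call $\boldsymbol\nu=(\nu_1,\dots,\nu_H)$ the *population path*.

A model has *mean-field form* if each agent receives $r_h(s,a,\mu_h)$ and moves independently according to $P_h(\cdot\mid s,a,\mu_h)$. These are the finite games considered by HHK. General symmetric models also allow common noise, random matching and interaction through actions.

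For two models, define
$$d_h(M,M'\mid\nu)=\mathbb H\big(K_{M,h}(\cdot\mid\mathbf s,\mathbf a),K_{M',h}(\cdot\mid\mathbf s,\mathbf a)\big),\qquad X_{M,M'}(\boldsymbol\nu)=\sum_{h=1}^Hd_h(M,M'\mid\nu_h)^2 .$$
Here $(\mathbf s,\mathbf a)$ is any configuration with empirical distribution $\nu$. By symmetry, the choice does not matter.

**Policies and Equilibria.** A policy maps the full history of the episode to a distribution over actions. A *profile* $\pi$ gives each agent a policy, and agents randomize independently. An agent may also draw a deterministic policy privately at the start, which is equivalent to a policy by Kuhn's theorem.

Let $J^i_M(\pi)\in[0,1]$ be the expected return of agent $i$. The NE gap against a set $\Sigma$ of deviations is
$$\mathcal E^\Sigma_M(\pi)=\max_i\ \max_{\sigma\in\Sigma}\ J^i_M(\sigma,\pi^{-i})-J^i_M(\pi).$$
We omit $\Sigma$ when all policies are allowed. A profile with gap at most $\varepsilon$ is an $\varepsilon$-NE.

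A *policy class* is any nonempty set of deterministic policies that use only the agent's own trajectory and the empirical distributions so far. One example is the class $\Sigma_{\rm loc}$ of maps from $(h,s_h^i)$ to actions.

**Assumption 1 (Realizability).** The learner knows a finite class $\mathcal M$ of symmetric models that contains the true model $M^*$.

**Definition 2.1 (Sampling Model).** In each episode the learner chooses a profile, the game $M^*$ is played once, and the learner observes the joint trajectory.

## 3 Re-Identification Dimension

Suppose an observer knows every agent's current state and action, but sees only the empirical distribution $\mu'$ of the next states. For each state $x$, she names one agent $g(x,\mu')$ who she believes has moved to $x$. Our complexity measure is the number of correct guesses she can expect.

**Definition 3.1.** The re-identification dimension of a model is
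$$\dim_{\rm R}(M)=\max_{h,\mathbf s,\mathbf a}\ \mathbb E\Big[\sum_{x\in\mathcal S}\max_{i\in[N]}\Pr(s'^i=x\mid\mu')\Big],$$
where $\mathbf s'$ is drawn from $K_{M,h}(\cdot\mid\mathbf s,\mathbf a)$. We set $\dim_{\rm R}(\mathcal M)=\max_{M\in\mathcal M}\dim_{\rm R}(M)$.

**Proposition 3.2.**

1. *(Tabular)* Every model satisfies $1\le\dim_{\rm R}(M)\le S$.
2. *(Latent states)* Suppose each transition first draws labels $\mathbf z\in[d]^N$, and then draws the $s'^i$ independently from laws indexed by $z^i$. Then $\dim_{\rm R}(M)\le d$.
3. *(Low rank)* Suppose that, given $(\mathbf s,\mathbf a)$ and possibly a common noise, the next states are independent and their $N$ laws span a space of dimension at most $d$. Then $\dim_{\rm R}(M)\le13d^2\log_2(2N)$.

The proof is in Appx. A. Part 3 covers all dynamics $P_h(s'\mid s,a,\mu)=\phi_h(s,a,\mu)^\top\psi_h(s',\mu)$ with features in $\mathbb R^d$, even if both features are unknown. In particular, it covers the linear MFGs of HHK.

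**Remark 3.3.** The Partial Model-Based Eluder Dimension (P-MBED) of HHK cannot play this role once continuity is dropped. Appx. C.3 gives a class with $|\mathcal M|=2^k$ and P-MBED at most one for which a $1/4$-NE needs $2^{k-1}/N-2$ episodes.

## 4 Sample Efficiency of Learning in Finite Populations

### 4.1 Algorithm and Main Results

The algorithm keeps a weight on each model and assembles one estimated game from these weights. It then plays a *robust equilibrium* of that game, a notion defined in Sec. 4.2.

> **Algorithm 1: Central Model with Influence Bonus**
>
> Let $p_1$ be uniform on $\mathcal M$. For $t=1,2,\dots$:
>
> 1. For each $(h,\nu)$, let $\mathrm{rad}(M)$ be the least $r$ such that $p_t\{M':d_h(M,M'\mid\nu)\le r\}>1/2$. Choose $M\in\mathcal M$ with the smallest radius. Let $\hat M^t$ use the step-$h$ kernel of $M$ at all configurations with empirical distribution $\nu$.
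> 2. Let $\pi^t$ be a robust equilibrium of $\hat M^t$, given by Thm. 4.7 or Thm. 4.8.
> 3. Play $\pi^t$ for one episode. Set $p_{t+1}(M)\propto p_t(M)\prod_hK_{M,h}(\mathbf r_h,\mathbf s_{h+1}\mid\mathbf s_h,\mathbf a_h)^{1/2}$.

The model $\hat M^t$ need not belong to $\mathcal M$. It is symmetric, and $\dim_{\rm R}(\hat M^t)\le\dim_{\rm R}(\mathcal M)$.

**Theorem 4.1 (Main Result).** There is a universal constant $C$ such that, under Assump. 1, with probability at least $1-\delta$,
$$\sum_{t=1}^{\infty}\big[\mathcal E^\Sigma_{M^*}(\pi^t)-\gamma\big]_+^2\le C\log\frac{|\mathcal M|}{\delta}\tag{1}$$
in each of the following settings.

**(a)** $\Sigma$ is any policy class, Step 2 uses Thm. 4.7, and
$$\gamma=12\,SAH\log(N+1)/N .$$
Under $\pi^t$, agents draw their policies independently from a common distribution on $\Sigma$.

**(b)** $\Sigma$ is the set of all policies, Step 2 uses Thm. 4.8, and
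$$\gamma=144\dim_{\rm R}(\mathcal M)\,AH/N .$$
Under $\pi^t$, agents share a policy $\pi^t_h(a\mid s,\nu_{h-1},\mu_h)$. With $S$ in place of $\dim_{\rm R}(\mathcal M)$, they can share a Markov policy $\pi_h^t(a\mid s,\mu_h)$.

**Corollary 4.2.** With probability at least $1-\delta$, simultaneously for all $\varepsilon\ge2\gamma$, at most $4C\log(|\mathcal M|/\delta)/\varepsilon^2$ of the profiles $\pi^t$ fail to be $\varepsilon$-NE. Hence a uniformly chosen profile among the first $\lceil24C\log(6|\mathcal M|)/\varepsilon^2\rceil$ is an $\varepsilon$-NE with probability at least $2/3$.

Indeed, each failing episode contributes more than $\varepsilon^2/4$ to (1). The second claim follows with $\delta=1/6$.

**Equilibrium Learning at the Price of Density Estimation.** The rate $\log|\mathcal M|/\varepsilon^2$ is the classical rate for estimating a distribution from a finite class using i.i.d. data. Exploration adds no factor to it. Part (a) with $\Sigma=\Sigma_{\rm loc}$ uses the same information and the same deviations as the lower bound of Yardim, Goldman & He (2024). There is no contradiction, because our profile is a private mixture of local policies and need not be a mean-field NE.

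**Lower Bounds.** The next two results hold under weak demands on the learner. It may play and output arbitrary profiles. It *succeeds* if, for every $M^*\in\mathcal M$, its output satisfies $\mathcal E^{\Sigma_{\rm loc}}_{M^*}\le\varepsilon$ with probability at least $2/3$. Both classes have mean-field form, known rewards, two actions and $|\mathcal M|=2^k$. The proofs are in Appx. C.

**Theorem 4.3 (Episodes).** Let $N,k\ge1$ and $\varepsilon\le1/192$. There is a class with $H=3$, $S=k+4$ and $\dim_{\rm R}\le4$ on which success requires $\Omega(k/\varepsilon^2)$ episodes.

**Theorem 4.4 (Agents).** Let $k\ge2$, $S\ge5k$, $H\ge40k^3$, $\varepsilon<1/256$ and
$$8k^2\le N<\frac{SH}{6400\,k^2\varepsilon}.$$
There is a class on which success requires at least $2^{k-1}/N-64$ episodes.

**A Phase Transition in the Population Size.** Take $A=2$, $S=H$ and a small fixed $\varepsilon$. If $N\ge576\,SH/\varepsilon$, every class is learnable in $O(\log|\mathcal M|/\varepsilon^2)$ episodes. Now apply Thm. 4.4 with $k=\lceil\log_2^2S\rceil$. A population smaller by a factor $O(\log^4S)$ then needs $S^{\Omega(\log S)}$ episodes, although $\log|\mathcal M|$ is polylogarithmic. A population smaller by a small power of $S$ needs $\exp(S^{\Omega(1)})$ episodes.

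### 4.2 Algorithm Design and Proof Outline

#### 4.2.1 Robust Equilibria

Two symmetric models give a deviation different values only if the population path visits places where their kernels differ. If the deviation barely changes the law of the path, then ordinary play already tests those places. If it changes the law, we treat it optimistically and pay it a bonus.

**Definition 4.5.** The *influence* of a deviation $\sigma$ by agent $i$ is
$$\mathrm{Inf}^i_M(\sigma;\pi)=\sum_{\boldsymbol\nu}\big[\Pr\nolimits_M^{\sigma,\pi^{-i}}(\boldsymbol\nu)-4\Pr\nolimits_M^{\pi}(\boldsymbol\nu)\big]_+=\max_{f}\ \big(\mathbb E_M^{\sigma,\pi^{-i}}f(\boldsymbol\nu)-4\,\mathbb E^\pi_Mf(\boldsymbol\nu)\big),$$
where $f$ ranges over $[0,1]$-valued functions. A profile $\pi$ is a *$\gamma$-robust equilibrium* of $M$ against $\Sigma$ if, for all $i$ and all $\sigma\in\Sigma$,
$$J^i_M(\sigma,\pi^{-i})+12\,\mathrm{Inf}^i_M(\sigma;\pi)\le J^i_M(\pi)+\gamma.\tag{2}$$

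The next theorem bounds the gain from every deviation by an error measured without any deviation.

**Theorem 4.6 (Transfer).** Suppose (2) holds in $\hat M$ for agent $i$ and deviation $\sigma$. Then, for every symmetric model $M$,
$$J^i_M(\sigma,\pi^{-i})-J^i_M(\pi)\le\gamma+636\,\mathbb E^\pi_M\Big[\min\Big\{1,\sqrt{X_{\hat M,M}(\boldsymbol\nu)}\Big\}\Big].$$

*Proof.* Let $f=\min\{1,\sqrt{X_{\hat M,M}}\}$ and $D=\mathbb E_M^\pi f$. Under any fixed profile, the trajectory laws in $M$ and $\hat M$ have the same initial law and the same action kernels. By Lem. D.1(b), their total variation distance is at most $12\,\mathbb Ef$, where the expectation may be taken in either model. Since returns lie in $[0,1]$,
$$\begin{aligned}J^i_M(\sigma,\pi^{-i})&\le J^i_{\hat M}(\sigma,\pi^{-i})+12\,\mathbb E_{\hat M}^{\sigma,\pi^{-i}}f\\&\le J^i_{\hat M}(\sigma,\pi^{-i})+12\,\mathrm{Inf}^i_{\hat M}(\sigma;\pi)+48\,\mathbb E^\pi_{\hat M}f\\&\le J^i_{\hat M}(\pi)+\gamma+48\,\mathbb E^\pi_{\hat M}f .\end{aligned}$$
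Under $\pi$, the total variation distance is at most $12D$. Hence $J^i_{\hat M}(\pi)\le J^i_M(\pi)+12D$ and $\mathbb E_{\hat M}^\pi f\le13D$. Finally, $12+48\cdot13=636$. ∎

#### 4.2.2 Large Games Have Robust Equilibria

The bonus is cheap, because the population path cannot carry much information about each of many independent agents.

**Theorem 4.7.** Let $M$ be a symmetric model and $\Sigma$ a policy class. There is a distribution $x$ on $\Sigma$ such that independent draws from $x$ form a $\gamma$-robust equilibrium against $\Sigma$, with $\gamma=12SAH\log(N+1)/N$.

*Proof.* Let $\pi_x$ be the profile in which the agents draw $\sigma^1,\dots,\sigma^N$ independently from $x$. By symmetry, it suffices to consider agent 1. The function
$$U(\sigma,x)=J_M^1(\sigma,\pi_x^{-1})+12\,\mathrm{Inf}_M^1(\sigma;\pi_x)$$
is continuous in $x$, and $\Sigma$ is finite. By Kakutani's theorem, some $x$ is supported on the maximizers of $U(\cdot,x)$. So, for every $\sigma\in\Sigma$,
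$$U(\sigma,x)\le\mathbb E_{\sigma^1\sim x}U(\sigma^1,x)=J_M^1(\pi_x)+12\,\mathbb E_{\sigma^1\sim x}\mathrm{Inf}_M^1(\sigma^1;\pi_x).$$
We have $[u-4]_+\le u\log u-u+1$ for all $u\ge0$. Thus influence is at most the KL divergence between the two laws of $\boldsymbol\nu$, and the last expectation is at most the mutual information $I(\sigma^1;\boldsymbol\nu)$.

The $\sigma^i$ are independent, and $\boldsymbol\nu$ takes at most $(N+1)^{SAH}$ values. Therefore
$$\sum_{i=1}^NI(\sigma^i;\boldsymbol\nu)\le I(\sigma^1,\dots,\sigma^N;\boldsymbol\nu)\le SAH\log(N+1).\tag{3}$$
By symmetry, the $N$ terms on the left are equal. ∎

This count is useless when $S$ is large. In that case we use an explicit bonus at each step. In the tabular case it is proportional to $1/(1+n_h(s)\pi_h(a\mid s))$. This is a count-based bonus in which the count is over the present crowd instead of past episodes.

**Theorem 4.8.** Every symmetric model $M$ has a shared policy $\pi_h(a\mid s,\nu_{h-1},\mu_h)$ that is a $\gamma$-robust equilibrium against all policies, with $\gamma=144\dim_{\rm R}(M)AH/N$. It also has one of the form $\pi_h(a\mid s,\mu_h)$ with $\gamma=144SAH/N$.

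#### 4.2.3 Estimation Along the Played Paths

It remains to control the last term in Thm. 4.6. Choosing the central model separately at each $(h,\nu)$ does this without losing a factor of $H$.

**Theorem 4.9.** However the profiles $\pi^t$ are chosen from past data, with probability at least $1-\delta$,
$$\sum_{t=1}^\infty\mathbb E^{\pi^t}_{M^*}\big[\min\{1,X_{\hat M^t,M^*}\}\big]\le80\log\frac{|\mathcal M|}\delta .$$

Thms. 4.8 and 4.9 are proved in Appx. B.

*Proof of Thm. 4.1.* Each $\pi^t$ is a $\gamma$-robust equilibrium of $\hat M^t$. By Thm. 4.6 and Jensen's inequality,
$$[\mathcal E^\Sigma_{M^*}(\pi^t)-\gamma]_+^2\le636^2\,\mathbb E^{\pi^t}_{M^*}[\min\{1,X_{\hat M^t,M^*}\}].$$
Summing over $t$ and applying Thm. 4.9 gives (1) with $C=80\cdot636^2$. ∎

## 5 Learning in Multi-Type Games

Suppose there are $W$ types. Type $w$ has $N^w$ agents, its own initial law, and its own state space of size $S^w$. The state spaces are disjoint. Kernels need only be invariant under permutations that preserve types.

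**Theorem 5.1.** In a multi-type game, (1) holds against all policies with $\gamma=144AH\max_w(S^w/N^w)$. The policies played are Markov.

*Proof.* Two configurations with the same empirical distribution differ by a type-preserving permutation. The definition of $d_h$, Thms. 4.6 and 4.9, and Steps 1–3 of Appx. B.1 with exposure (I) use symmetry only through this fact. In Step 4 there, agents of one type are exchangeable. So an agent $i$ of type $w$ has $\mathbb E[1/n_h(s^i_h)]\le S^w/N^w$. The rest is the proof of Thm. 4.1. ∎

Neither $\gamma$ nor the right side of (1) has a factor depending on $W$. If we ask only for a small average gap, payoffs need no symmetry at all.

**Theorem 5.2.** Let the models be symmetric. Let each agent $i$ have her own set $\Sigma^i$ of deterministic policies, and her own known payoff, which may be any $[0,1]$-valued function of the joint trajectory. Then (1) holds for the gap averaged over agents, with $\gamma=12SAH\log(N+1)/N$.

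*Proof.* In the proof of Thm. 4.7, apply Kakutani's theorem to the product of the $N$ simplices. The resulting profile satisfies (2) for agent $i$ with $\gamma^i=12I(\sigma^i;\boldsymbol\nu)$. By (3), the average of the $\gamma^i$ is at most $\gamma$. Use this profile in Step 2 of Alg. 1. The only property of payoffs used in Thm. 4.6 is that they lie in $[0,1]$. Average that theorem over $i$ and apply Thm. 4.9. ∎

## 6 Conclusion

Once a symmetric game has about $SAH/\varepsilon$ agents, an $\varepsilon$-NE can be learned at the optimal rate of density estimation, whether or not the mean-field approximation is accurate. For two actions, this population size is necessary up to polylogarithmic factors.

Three questions remain. We have not determined how the threshold depends on $A$. The games in Thm. 4.4 react to single agents, so the threshold may be lower for games with a bounded Lipschitz constant. Finally, Alg. 1 is computationally expensive, and it would be useful to know when robust equilibria can be computed efficiently.

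## References

- Al-Najjar, N., Smorodinsky, R. Pivotal players and the characterization of influence. *J. Econ. Theory*, 2000.
- Amortila, P., Foster, D. J., Krishnamurthy, A. Scalable online exploration via coverability. *ICML*, 2024.
- Awerbuch, B., Kleinberg, R. Online linear optimization and adaptive routing. *JCSS*, 2008.
- Barnea, I., Levy, O., Mansour, Y. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- *Bayesian advantage of re-identification attack in the shuffle model.* arXiv:2511.03213, 2025.
- Erlingsson, Ú., et al. Amplification by shuffling: from local to central differential privacy via anonymity. *SODA*, 2019.
- Foster, D. J., Foster, D. P., Golowich, N., Rakhlin, A. On the complexity of multi-agent decision making. arXiv:2305.00684, 2023.
- Fudenberg, D., Levine, D., Pesendorfer, W. When are nonanonymous players negligible? *J. Econ. Theory*, 1998.
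- Geist, M., et al. Concave utility reinforcement learning: the mean-field game viewpoint. *AAMAS*, 2022.
- Hsu, D., Sabato, S. Loss minimization and parameter estimation with heavy tails. *JMLR*, 2016.
- Huang, J., He, N., Krause, A. Model-based RL for mean-field games is not statistically harder than single-agent RL. *ICML*, 2024.
- Huang, J., Yardim, B., He, N. On the statistical efficiency of mean-field reinforcement learning with general function approximation. *AISTATS*, 2024.
- Huang, M., Malhamé, R., Caines, P. Large population stochastic dynamic games. *Commun. Inf. Syst.*, 2006.
- Kabanov, Y., Liptser, R., Shiryaev, A. On the variation distance for probability measures defined on a filtered space. *PTRF*, 1986.
- Lasry, J.-M., Lions, P.-L. Mean field games. *Jpn. J. Math.*, 2007.
- Lenglart, E. Relation de domination entre deux processus. *Ann. Inst. H. Poincaré B*, 1977.
- Makkar, A., et al. Towards scaling reinforcement learning to massive populations: learning mean-field representations. arXiv:2609.02928, 2026.
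- Peretz, R., Schreiber, A., Schulte-Geers, E. The Lipschitz constant of perturbed anonymous games. arXiv:2004.14741, 2020.
- Perrin, S., et al. Generalization in mean field games by learning master policies. *AAAI*, 2022.
- Song, Z., Mei, S., Bai, Y. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.
- Sugaya, T., Wolitzky, A. Repeated games with many players. Working paper, 2021.
- Yardim, B., Goldman, A., He, N. When is mean-field reinforcement learning tractable and relevant? *AAMAS*, 2024.
- Yardim, B., He, N. Exploiting approximate symmetry for efficient multi-agent reinforcement learning. arXiv:2408.15173, 2024.
- Zhang, T. From $\varepsilon$-entropy to KL-entropy. *Ann. Statist.*, 2006.

## Outline of the Appendix

- Appx. A: bounds on the re-identification dimension.
- Appx. B: the remaining proofs for the upper bound.
- Appx. C: lower bounds.
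- Appx. D: a basic lemma on Hellinger distances of sequences.

## A Proof of Proposition 3.2

**Part 1.** Each summand in Def. 3.1 is at most one. The sum is at least $\sum_x\Pr(s'^1=x\mid\mu')=1$.

For the other parts, fix $h,\mathbf s,\mathbf a$. Let $g(x,\mu')$ attain the maximum over $i$ in Def. 3.1. We must bound
$$\sum_x\sum_i\Pr\big(s'^i=x,\ g(x,\mu')=i\big).$$

**Part 2.** Condition on $\mathbf z$ and on the numbers $n(z,x)$ of agents with label $z$ and next state $x$. These determine $\mu'$, and hence $g$. Put $n(z)=\sum_xn(z,x)$. Agents with the same label are exchangeable, so agent $i$ is at $x$ with conditional probability
$$\frac{n(z^i,x)}{n(z^i)}\le\sum_{z:n(z)>0}\frac{n(z,x)}{n(z)}.$$
The sum of the right side over $x$ is at most $d$.

**Part 3.** Condition on the common noise. Let $P_i$ be the law of $s'^i$, and let $\bar P(x)=\max_iP_i(x)$. Discard states with $\bar P(x)=0$.

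Among the $P_i$, choose a basis of their span with maximal volume (Awerbuch & Kleinberg, 2008). By Cramer's rule, every $P_i$ has coefficients in $[-1,1]$ in this basis. So $\bar P$ is at most the sum of the basis elements, and $\sum_x\bar P(x)\le d$.

Fix $x$, and let $E_i=\{s'^i=x,\ g(x,\mu')=i\}$. It suffices to prove
$$\sum_i\Pr(E_i)\le\big(12d\lceil\log_2N\rceil+1\big)\bar P(x),\tag{4}$$
since the claim follows by summing over $x$. Define
$$u_i=\frac{P_i(x)}{\bar P(x)},\qquad u(V)=\sum_{i\in V}u_i,\qquad c_{ij}=\sum_y\frac{P_i(y)P_j(y)}{\bar P(y)}\le1.$$
By Cauchy–Schwarz, every $V\subseteq[N]$ satisfies
$$\sum_{i,j\in V}u_iu_jc_{ij}=\sum_y\frac{\big(\sum_{i\in V}u_iP_i(y)\big)^2}{\bar P(y)}\ge\frac{u(V)^2}{d}.\tag{5}$$

Fix $U\subseteq[N]$ with $u(U)>0$, and put $\lambda=u(U)/(2d)$. Let $U'$ be the set of $i\in U$ with $\sum_{j\in U}u_jc_{ij}<\lambda$. Applying (5) to $U'$ gives $u(U')^2/d\le\lambda u(U')$. Hence $u(U')\le u(U)/2$.

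We now show that agents in $U\setminus U'$ are rarely identified. Set $Y_{ii}=1$, and for $j\ne i$ set
$$Y_{ij}=u_j\,P_i(s'^j)/\bar P(s'^j)\in[0,1].$$
For $j\ne i$ and every $y$,
$$P_i(x)P_j(y)\cdot u_j\frac{P_i(y)}{\bar P(y)}\le P_j(x)P_i(y).$$
Exchanging the next states of $i$ and $j$ does not change $\mu'$. Therefore
$$\mathbb E[\mathbf 1_{E_i}Y_{ij}]\le\Pr\big(s'^j=x,\ g(x,\mu')=i\big),$$
which also holds for $j=i$. Writing $Y_i=\sum_{j\in U}Y_{ij}$, we obtain
$$\sum_{i\in U}\mathbb E[\mathbf 1_{E_i}Y_i]\le\sum_{j\in U}P_j(x)=\bar P(x)u(U).$$

Let $i\in U\setminus U'$. Then $Y_i$ is a sum of independent $[0,1]$-valued variables, has mean at least $\lambda$, and is independent of $s'^i$. Chebyshev's inequality gives $\Pr(Y_i<\lambda/2)\le4/\lambda$. Thus
$$\sum_{i\in U\setminus U'}\Pr(E_i)\le\sum_{i\in U}\Big(\frac2\lambda\mathbb E[\mathbf 1_{E_i}Y_i]+\frac4\lambda P_i(x)\Big)\le\frac6\lambda\bar P(x)u(U)=12d\bar P(x).$$

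Start from $U=[N]$, and replace $U$ by $U'$ until $u(U)\le1$. This takes at most $\lceil\log_2N\rceil$ rounds. The remaining agents contribute at most $\sum_{i\in U}P_i(x)\le\bar P(x)$. This proves (4). ∎

## B Remaining Proofs for the Upper Bound

### B.1 Proof of Theorem 4.8

All probabilities are in the model $M$. Write $\omega_h=(\nu_1,\dots,\nu_{h-1},\mu_h)$.

**Step 1: Exposure.** For each occupied state $s$, we define a number $e_h(s)>0$ that depends only on $(\nu_{h-1},\mu_h)$. There are two choices.

- **(I)** $e_h(s)=1/n_h(s)$.
- **(II)** $e_1(s)=1/N$. For $h>1$,
$$e_h(s)=\frac{\max_j\Pr(s_h^j=s\mid\mathbf s_{h-1},\mathbf a_{h-1},\mu_h)}{n_h(s)}.$$
By symmetry, this depends on the previous configuration only through $\nu_{h-1}$. If $\mu_h$ is impossible after $\nu_{h-1}$, use (I).

For either choice, every profile and every agent $i$ satisfy
$$\Pr(s_h^i=s\mid\omega_h)\le n_h(s)e_h(s).\tag{6}$$
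For (I) this is trivial. For (II) with $h=1$, it holds because initial states are i.i.d. For $h>1$, condition also on $(\mathbf s_{h-1},\mathbf a_{h-1})$ and average.

**Step 2: The Policy.** We construct $\pi$ as an equilibrium for the rewards increased by $144\,b_h$, where
$$b_h(s,a)=\frac{e_h(s)}{e_h(s)+\pi_h(a\mid s)} .$$
The arguments $(\nu_{h-1},\mu_h)$ are suppressed.

Set $V_{H+1}=0$ and proceed backwards. Fix $h$ and $(\nu_{h-1},\mu_h)$. For a rule $\alpha$ assigning an action distribution to each occupied state, let
$$Q(s,a;\alpha)=\mathbb E\big[r_h^i+V_{h+1}(s^i_{h+1},\nu_h,\mu_{h+1})\big]+\frac{144\,e_h(s)}{e_h(s)+\alpha(a\mid s)} .$$
In the expectation, an agent $i$ at $s$ plays $a$ and all other agents follow $\alpha$. This is well defined by symmetry, and it is continuous in $\alpha$.

By Kakutani's theorem, there is an $\alpha$ such that each $\alpha(\cdot\mid s)$ is supported on the maximizers of $Q(s,\cdot\,;\alpha)$. Set $\pi_h=\alpha$ and $V_h(s,\nu_{h-1},\mu_h)=\max_aQ(s,a;\alpha)$. Under (I), nothing here depends on $\nu_{h-1}$.

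These are the Bellman optimality equations of an agent who faces $\pi^{-i}$ and receives the bonus, even if she sees the full history. The policy $\pi$ attains them. Let $B(\sigma)=\mathbb E^{\sigma,\pi^{-i}}\sum_hb_h(s_h^i,a_h^i)$. Then, for every $\sigma$,
$$J^i_M(\sigma,\pi^{-i})+144B(\sigma)\le J^i_M(\pi)+144B(\pi).\tag{7}$$

**Step 3: The Bonus Bounds the Influence.** We claim that
$$\mathrm{Inf}^i_M(\sigma;\pi)\le12B(\sigma).\tag{8}$$
Compare the laws of $(\mu_1,\nu_1,\dots,\mu_H,\nu_H)$ with and without the deviation. The law of $\mu_1$ is the same. By symmetry, so is the conditional law of $\mu_{h+1}$, which depends only on $\nu_h$. It remains to compare the laws of $\nu_h$ given $\omega_h$. Fix $\omega_h$ and drop the index $h$.

Let $Q_0$ be the law of $\nu$ when every agent follows $\pi$. Let $Q_{s,a}$ be its law when one agent at $s$ is forced to play $a$. If $\pi(a\mid s)>0$, Bayes' rule gives
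$$Q_{s,a}(\nu)=\frac{n(s,a)}{n(s)\pi(a\mid s)}\,Q_0(\nu).$$

Let $q(s,a)$ be the law of the deviator's state and action given $\omega_h$, and put $\beta=\sum_{s,a}q(s,a)b(s,a)$. Under the deviation, $\nu$ has law
$$\sum_{s,a}q(s,a)Q_{s,a}\ \ge\ \sum_{s,a}q(s,a)\big(1-b(s,a)\big)Q_{s,a}\ =\ Z\cdot Q_0,$$
where
$$Z=\sum_{s,a}\frac{q(s,a)\,n(s,a)}{n(s)\big(e(s)+\pi(a\mid s)\big)} .$$

Under $Q_0$, the variable $Z$ is a sum of $N$ independent terms, one for each agent. Its mean is $1-\beta$. By (6) we have $q(s,a)\le n(s)e(s)$, so
$$\mathrm{Var}(Z)\le\sum_{s,a}\frac{q(s,a)^2\,\pi(a\mid s)}{n(s)\big(e(s)+\pi(a\mid s)\big)^2}\le\sum_{s,a}q(s,a)\,b(s,a)\big(1-b(s,a)\big)\le\beta-\beta^2 .$$
Hence $\mathbb E_{Q_0}(Z-1)^2\le\beta$.

For $z\ge0$ we have $\sqrt z\ge1+\frac12(z-1)-\frac12(z-1)^2$. So $\mathbb E_{Q_0}\sqrt Z\ge1-\beta$. The squared Hellinger distance between the two conditional laws is therefore at most
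$$\beta=\mathbb E^{\sigma,\pi^{-i}}[b_h(s_h^i,a_h^i)\mid\omega_h].$$
Lem. D.1(a), with $P$ the law under the deviation, now gives (8).

**Step 4: The Bonus Is Small in Equilibrium.** We have $\sum_a\pi_h(a\mid s)b_h(s,a)\le Ae_h(s)$. Agents are exchangeable under $\pi$, so
$$B(\pi)\le A\sum_h\mathbb E^\pi e_h(s_h^i)=\frac AN\sum_h\mathbb E^\pi\sum_{s:n_h(s)>0}n_h(s)e_h(s).$$
This is at most $SAH/N$ under (I). By Def. 3.1, it is at most $\dim_{\rm R}(M)AH/N$ under (II). Combining this with (7) and (8) gives (2). ∎

### B.2 Proof of Theorem 4.9

Write $X_M=X_{M,M^*}$ and $\eta_t=\mathbb E_{M\sim p_t}\mathbb E^{\pi^t}_{M^*}\min\{1,X_M\}$.

**Step 1: The Weights.** Let $\ell_t(M)$ be the square root of the likelihood ratio of episode $t$ under $M$ against $M^*$. Define
$$\Phi_t=\frac1{|\mathcal M|}\sum_{M\in\mathcal M}\prod_{t'<t}\ell_{t'}(M).$$
Then $\Phi_1=1$, $\Phi_t\ge1/|\mathcal M|$, and $\Phi_{t+1}=\Phi_t\,\mathbb E_{M\sim p_t}\ell_t(M)$. By Lem. D.1(c),
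$$\mathbb E[\Phi_{t+1}\mid\text{past}]\le\Phi_t(1-\eta_t/5)\le\Phi_t\exp(-\eta_t/5).$$
So $\Phi_t\exp(\sum_{t'<t}\eta_{t'}/5)$ is a nonnegative supermartingale. By Ville's inequality, it stays below $1/\delta$ forever with probability at least $1-\delta$. On that event,
$$\sum_t\eta_t\le5\log(|\mathcal M|/\delta).$$

**Step 2: The Central Model.** It now suffices to show that, on every path $\boldsymbol\nu$,
$$\min\{1,X_{\hat M^t}\}\le16\,\mathbb E_{M\sim p_t}\min\{1,X_M\}.\tag{9}$$

Let $\rho_h$ be the radius of $M^*$ at $(h,\nu_h)$. The model selected there has radius at most $\rho_h$. Two balls of mass greater than $1/2$ intersect, so $d_h(\hat M^t,M^*\mid\nu_h)\le2\rho_h$. By minimality of $\rho_h$, the models with $d_h(M,M^*\mid\nu_h)\ge\rho_h$ have mass at least $1/2$.

Let $G=\{M:X_M\le1\}$. If $p_t(G)<3/4$, the right side of (9) exceeds one. Otherwise, for each $h$, the models in $G$ at distance at least $\rho_h$ from $M^*$ have mass at least $1/4$. Hence
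$$X_{\hat M^t}\le4\sum_h\rho_h^2\le16\sum_h\mathbb E_{M\sim p_t}\big[\mathbf 1_G\,d_h(M,M^*\mid\nu_h)^2\big]=16\,\mathbb E_{M\sim p_t}[\mathbf 1_GX_M].$$
This implies (9). ∎

## C Lower Bounds

### C.1 Proof of Theorem 4.3

**Construction.** Let $\mathcal S=\mathbb Z_k\cup\{\pm1\}^2$ and $\mathcal A=\{\pm1\}$. Put $\alpha=96\varepsilon\le1/2$ and $\tau=N^{-1/2}$. Models are indexed by $\theta\in\{\pm1\}^{\mathbb Z_k}$.

1. Initial states are uniform on $\mathbb Z_k$. At step 1, all agents move to $c=\sum_is_1^i\bmod k$, which is uniform.
2. At step 2, an agent at $c$ who plays $a$ moves to $(a,u)$. Here $u$ is an independent sign with mean $\theta_c\alpha\tau$.
3. At step 3, an agent at $(a,u)$ receives $\frac16\big(1+a\sin(\tau\sum_ju^j)\big)$, and all agents move to a fixed state.

All other rewards are zero. From states that cannot occur at a given step, agents move as they would from a fixed state that can. Each transition has at most four possible next states, so $\dim_{\rm R}\le4$.

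**The Gap.** Given $c$, the mean of $\sin(\tau\sum_ju^j)$ is the imaginary part of
$$(\cos\tau+\mathrm i\,\theta_c\alpha\tau\sin\tau)^N .$$
Its modulus is at least $(1-\frac1{2N})^N\ge\frac12$. Its argument is $\theta_cN\varphi$, where $\tan\varphi=\alpha\tau\tan\tau\in[\alpha/N,2\alpha/N]$. Thus $N\varphi\in[\pi\alpha/4,1]$, and $\sin(N\varphi)\ge\alpha/2$.

So the mean has sign $\theta_c$ and size at least $\alpha/4$. Given $c$, the signs $u^j$ are independent of all actions at step 2.

Let $\mathrm{err}$ be the probability that agent 1 plays $-\theta_c$ at step 2 under the output profile. Switching to the local policy $a=\theta_c$ gains her at least $\alpha\,\mathrm{err}/12=8\varepsilon\,\mathrm{err}$. Success therefore implies
$$\mathbb E[\mathrm{err}]\le\tfrac23\cdot\tfrac18+\tfrac13=\tfrac5{12}\qquad\text{for every }\theta.$$

**Information.** The KL divergence between signs with means $m$ and $-m$ is at most $4m^2$ when $m\le1/2$. Suppose $\theta$ and $\theta'$ differ in one coordinate. Then the KL divergence between their $T$-episode observation laws is at most
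$$T\cdot\tfrac1k\cdot N\cdot4\alpha^2\tau^2=4T\alpha^2/k .$$
If $T\le k/(200\alpha^2)$, Pinsker's inequality bounds the total variation distance by $0.1$. Pairing $\theta$ with $\theta'$ in each coordinate (Assouad's argument) shows that $\mathbb E[\mathrm{err}]$, averaged over $\theta$, is at least $0.45$. This exceeds $5/12$. Hence success requires $T>k/(200\alpha^2)$. ∎

### C.2 Proof of Theorem 4.4

The population acts as a memory in which single agents can try out a password $\theta\in\{0,1\}^k$.

**Parameters.** We use $m$ lanes and $R$ rounds, where
$$m=\Big\lfloor\min\Big\{\frac S{5k},\frac N{8k^2}\Big\}\Big\rfloor,\qquad R=\min\Big\{\Big\lfloor\frac H{5k}\Big\rfloor,\Big\lfloor\frac N{2m}\Big\rfloor\Big\}.$$
Both are at least one. Using $\lfloor x\rfloor\ge x/2$ for $x\ge1$, and $H\ge40k^3$, we get
$$64\varepsilon N<\min\Big\{\frac{SH}{100k^2},\frac N4\Big\}\le mR\le\frac N2 .\tag{10}$$

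**Construction.** The states are *candidate*, *win*, *out*, *leader*$(j,b)$ and *clerk*$(j,l,b)$, for $j\in[m]$, $l\in[k]$ and $b\in\{0,1\}$. There are $2mk+2m+3\le5mk\le S$ of them, and we pad with unused states. Actions are bits. The reward is $1/H$ at *win* and zero elsewhere.

Initially, an agent is a candidate with probability $1/2$. Otherwise she is *clerk*$(j,l,0)$ with $(j,l)$ uniform. Each round consists of transitions numbered $0,\dots,k+2$. States change only as follows.

- In transition 0, a candidate becomes *leader*$(j,0)$ with probability $1/N$ for each $j$.
- In transition $l\in[k]$, each leader's bit is set to her action.
- In transition $l+1$, for $l\in[k]$, each clerk $(j,l)$ sets her bit to 1 if some leader of lane $j$ currently shows 1, and to 0 otherwise.
- In transition $k+2$, call lane $j$ *valid* if it has exactly one leader and has a clerk $(j,l)$ for every $l$. A valid lane *submits* the string held by its clerks. Its leader moves to *win* if this string is $\theta$. All other leaders move to *out*.

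This model $M_\theta$ has mean-field form. The rounds take $(k+3)R\le H/2$ transitions, so a winner earns at least $1/2$.

**A Profitable Deviation.** Initial roles and selections as leader are independent across agents, and do not depend on actions. An agent becomes a leader in lane $j$ and round $r$ with probability
$$\frac1{2N}\Big(1-\frac mN\Big)^{r-1}\in\Big[\frac1{4N},\frac1{2N}\Big].$$
Condition on this event for agent 1. Another leader joins her with probability at most $1/2$. Some clerk role in her lane is empty with probability at most
$$k\exp\Big(-\frac{N-1}{2mk}\Big)\le k\exp(-2k)\le\frac14 .$$
So agent 1 leads a valid lane with probability at least $mR/(16N)$. The local policy that plays $\theta_l$ in transition $l$ of every round therefore earns at least $mR/(32N)$, whatever the others do.

**Hiding the Password.** Let $M_\emptyset$ be the same game with no winning string. We can couple $M_\theta$ and $M_\emptyset$ so that they agree until $\theta$ is first submitted.

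Run the learner for $T$ episodes in $M_\emptyset$. Let $\Theta_1$ be the set of submitted strings, so $|\Theta_1|\le TN$. Let $g(\theta)$ be the probability that the output profile submits $\theta$ during one episode of $M_\emptyset$. Since $\sum_\theta g(\theta)\le mR$, the set
$$\Theta_2=\{\theta:g(\theta)>mR/(64N)\}$$
has at most $64N$ elements.

Suppose $\theta\notin\Theta_1\cup\Theta_2$. Then the coupled run in $M_\theta$ outputs the same profile, and agent 1 earns at most $g(\theta)$ under it. Her gap is at least $mR/(64N)$, which exceeds $\varepsilon$ by (10).

Averaged over $\theta$, the success probability is therefore at most $(T+64)N/2^k$. Success requires this to be at least $2/3$, which proves the theorem. ∎

### C.3 Proof of Remark 3.3

Let $H=2k+2$, with reward $1/H$ at *win*. Agents start at the root of a binary tree of depth $k$ and descend according to their actions. In $M_\theta$, transition $k+1$ sends every agent to *win* if leaf $\theta$ is occupied, and to *out* otherwise. Both states are absorbing.

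At all other steps, the models agree and ignore the density. At step $k+1$, once the densities are fixed, the difference between two models does not depend on $(s,a)$. So a partially independent sequence in the sense of HHK has length at most one.

Walking to $\theta$ earns $1/2$, so a $1/4$-NE must occupy $\theta$ with probability at least $1/2$. A fixed profile does this for at most $2N$ leaves, and each episode tests at most $N$ leaves. The coupling of Appx. C.2 gives $(T+2)N\ge\frac23\,2^k$. ∎

## D Basic Lemma

**Lemma D.1.** Let $P$ and $Q$ be laws of a sequence $(y_1,\dots,y_n)$ with finitely many values, given by conditional kernels $p_j$ and $q_j$. Put
$$x_j=\mathbb H^2\big(p_j(\cdot\mid y_{<j}),\,q_j(\cdot\mid y_{<j})\big),\qquad X=\sum_{j=1}^nx_j .$$
Then:

**(a)** $\mathbb E_Pf\le4\,\mathbb E_Qf+12\,\mathbb E_PX$ for every $[0,1]$-valued $f$.

**(b)** $\mathrm{TV}(P,Q)\le12\,\mathbb E_P\min\{1,\sqrt X\}$.

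**(c)** $\mathbb E_P\sqrt{Q/P}\le1-\frac15\,\mathbb E_P\min\{1,X\}$.

*Proof.* All unlabelled probabilities and expectations are under $P$. Let
$$L_j=\prod_{l\le j}\sqrt{q_l/p_l},\qquad X_j=\sum_{l\le j}x_l ,$$
with $L_0=1$ and $X_0=0$. Given $y_{<j}$, the $j$-th factor of $L_j$ has mean $1-x_j$ and second moment at most one. Hence
$$\mathbb E\big[(1-L_j)^2-(1-L_{j-1})^2\mid y_{<j}\big]\le2L_{j-1}x_j .$$
For $u\in(0,1]$, let $\tau_u$ be the first $j$ with $|1-L_j|\ge u$, or $\infty$ if there is none. Summing the last display shows that every stopping time $\tau\le\min\{\tau_u,n\}$ satisfies
$$\mathbb E(1-L_\tau)^2\le2(1+u)\,\mathbb EX_\tau .\tag{11}$$

**(a)** Taking $u=1/2$ in (11) gives $P(\tau_{1/2}\le n)\le12\,\mathbb EX$. Outside this event, $4L_n^2>1$. Also $\mathbb E[L_n^2f]\le\mathbb E_Qf$. These facts give (a).

**(b)** Let $\zeta$ be the largest $j\le n$ with $4X_j\le u^2$. It is a stopping time, because $X_{j+1}$ is determined by $y_{\le j}$. Apply (11) to $\min\{\tau_u,\zeta\}$ and use Markov's inequality. This gives
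$$P(\tau_u\le n)\le P(4X>u^2)+\mathbb E\min\{1,4X/u^2\}.$$
For fixed $X$,
$$\int_0^1\Big(\mathbf 1\{4X>u^2\}+\min\{1,4X/u^2\}\Big)du\le\min\{2,6\sqrt X\}.$$
Integrating over $u$ therefore gives $\mathbb E[1-L_n]_+\le6\,\mathbb E\min\{1,\sqrt X\}$. Finally,
$$\mathrm{TV}(P,Q)=\mathbb E[1-L_n^2]_+\le2\,\mathbb E[1-L_n]_+ .$$

**(c)** Since $(1-x)e^x\le1$, we have $\mathbb E[L_ne^X]\le1$. Also $\mathbb EL_n^2\le1$. By Hölder's inequality,
$$\mathbb EL_n=\mathbb E\big[(L_ne^X)^{1/2}(L_n^2)^{1/4}(e^{-2X})^{1/4}\big]\le(\mathbb Ee^{-2X})^{1/4}.$$
To conclude, use $e^{-2X}\le1-(1-e^{-2})\min\{1,X\}$, the bound $(1-z)^{1/4}\le1-z/4$, and $(1-e^{-2})/4>1/5$. ∎
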